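\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Max-Linear Regression at the Parametric Rate\\ Without Initialization or Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a max-linear function with $k$ pieces in $p$ variables can be estimated from $n$ noisy samples in polynomial time. Existing guarantees at the parametric rate require well-separated pieces or a fixed dimension. The convex estimator given by anchored regression requires an initial estimate and is not consistent. We remove these restrictions. For Gaussian covariates and slopes that span $r$ dimensions, we attain squared prediction error $2^{O(r)}k^2p/n$, up to logarithmic factors, in time $2^{\tilde O(r)}n^{O(1)}$, uniformly over all such models. This rests on a second estimator, which applies to max-affine functions under any unknown log-concave distribution. It attains error $kp\log^5n/n$, with an absolute constant, in time $p^{O(p)}n^{O(1)}$. Both estimators generate new pieces by solving anchored programs with random anchors. For statistical query algorithms, we prove that the exponential factor in the first error bound and the factor $p^{O(p)}$ in the second running time are necessary. In the same model, the first result becomes impossible once intercepts are allowed, even with two pieces.
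\end{abstract}

\begin{IEEEkeywords}
max-linear model, anchored regression, log-concave distributions, sample complexity, statistical queries
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the estimation of a \emph{max-linear} function
\begin{equation}\label{eq:model}
f(\bm x)=\max_{j\in[k]}\ip{\bm\beta_{\star,j}}{\bm x},\qquad \bm x\in\R^p,
\end{equation}
from $n$ independent copies of a pair $(\bm x,y)$ with $\bm x\sim P$ and $\E[y\mid\bm x]=f(\bm x)$. Here $[k]=\{1,\dots,k\}$ and the slopes $\bm\beta_{\star,j}$ are distinct. If the pieces also have intercepts, $f$ is called \emph{max-affine}. The \emph{cell} $\mc C_j$ is the convex set on which piece $j$ attains the maximum, and $\pi_{\min}=\min_jP(\mc C_j)$. We measure the error by $\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2(P)$.

Our starting point is the work of Kim, Bahmani, and Lee \cite{KBL}, who estimate the slopes by \emph{anchored regression} (AR) \cite{BR}. Their guarantee needs an accurate initial estimate and degrades with $\pi_{\min}$. Under random noise, their error bound does not tend to zero. They observed that repeating AR with updated anchors removes the bias in experiments. This raises the question of whether a sequence of anchored programs can reach the parametric rate from no initial information, for every model of the form \eqref{eq:model}. We show that it can, when combined with a selection rule and an adjustment of the intercepts.

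\subsection{Estimator}

We use AR to propose one piece at a time, with the current fit $g$ in place of the responses. Put $\tilde{\bm x}=[\bm x;1]$ and suppose that $|y|\le1$. Given covariates $\bm x_1,\dots,\bm x_N$ and an anchor $\bm\theta\in\R^{p+1}$, we solve the convex quadratic program
\begin{equation}\label{eq:AR}
\begin{array}{ll}
\displaystyle\mathop{\mathrm{maximize}}_{\bm\beta\in\R^{p+1}}&
\displaystyle 2\ip{\bm\theta}{\bm\beta}-\frac1N\sum_{i=1}^N\big(\ip{\bm\beta}{\tilde{\bm x}_i}-g(\bm x_i)\big)_+^2\\[3mm]
\mathrm{subject~to}&\ip{\bm\beta}{\tilde{\bm x}_i}\le1,\quad i\in[N].
\end{array}
\end{equation}
The anchors are drawn at random. The responses decide which of the solutions are added to $g$, and then the intercepts of $g$ are lowered where the fit is too high. In high dimension we run this procedure inside a small subspace. The solutions of \eqref{eq:AR} then also serve as weights in a spectral step that finds the directions missing from the subspace.

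\subsection{Background and motivation}

Least squares over functions with $k$ pieces has error $kp/n$ up to logarithmic factors \cite{Gun,BGS,HW}. The problem is nonconvex, and exhaustive search takes time exponential in $kp$. Three lines of work give faster methods.

The first recovers the parameters of a well-conditioned model. Ghosh et al.\ \cite{Ghosh} analyze alternating minimization (AM) after a spectral initialization, and Kim and Lee \cite{KL} analyze first-order methods. Their guarantees start at a sample size that depends on $\pi_{\min}$ and on the separation of the pieces. Under a separation condition with margin $\Delta_0$ and Gaussian covariates, Gaitonde and Mossel \cite{GM} reduced the cost of the search. Zhou \cite{Zhou} then obtained accuracy $\epsilon$ for bounded slopes with $(pk/\epsilon)^{\mathrm{poly}(1/\Delta_0)}$ samples and time.

The second treats \eqref{eq:model} as a Gaussian multi-index model and grows a subspace from localized moments \cite{CKM,DIKR,DLB}. The guarantees in \cite{CKM,DIKR} need no separation, but their cost is exponential in $1/\epsilon$. Those in \cite{DLB} have constants that depend on the link function.

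The third is convex regression in fixed dimension. Least squares over all convex functions does not attain the parametric rate when $p\ge5$ \cite{KGGS}. Kur and Putterman \cite{KP} attain it in time $n^{O(p)}$ for a known density that is bounded above and below on a polytope. Their constants depend on $p$, $k$, and the polytope, and their logarithmic factor has an exponent of order $p$. Greedy growth of a max-affine fit was studied in \cite{HD}.

We borrow several ideas. Our rule for selecting pieces is the online greedy scheme of Streeter and Golovin \cite{SG}, analyzed with a second-order regret bound as in \cite{CMS}. The outer loop of our subspace search follows \cite{CKM,DIKR}. Comparisons between norms of convex functions also play a central role in \cite{KP}. The fact that few anchors suffice is in the spirit of economic cap coverings \cite{BL}.

\subsection{Contributions}

For Gaussian covariates, we obtain the rate $p/n$, up to logarithmic factors, uniformly over all max-linear models with a given number of pieces. The running time is polynomial in $p$, $k$, and $n$ whenever the rank of the slopes is bounded, and its exponent does not depend on the rank (Theorem~\ref{thm:gauss}). For any log-concave distribution and any rank, we obtain the rate $kp/n$ with no further dependence on $k$ or $p$, in time polynomial in $k$ and $n$ (Theorem~\ref{thm:lc}). To our knowledge, neither guarantee was known. Theorems~\ref{thm:sq} and \ref{thm:hpc} give computational lower bounds that account for the main remaining restrictions. In particular, max-linear and max-affine regression, often treated as interchangeable, have different computational limits.

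\section{Accuracy of the Estimators}

Running times count arithmetic operations. Convex quadratic programs and singular value decompositions are treated as solvable in polynomial time. The exponent in $n^{O(1)}$ is always absolute, and $n\ge3$.

\begin{theorem}\label{thm:gauss}
Let $\bm x\sim\mathrm{Normal}(\bm0,\bm I_p)$ and $y=f(\bm x)+\xi$, where $\E[\xi\mid\bm x]=0$ and $\Pr\{|\xi|>t\}\le2e^{-t^2/2\sigma^2}$ for all $t>0$. Let $f$ be as in \eqref{eq:model}, with slopes of norm at most $R$ that span at most $r\le k$ dimensions. Put $\Lambda=\min\{2^r,1/\pi_{\min}\}$. Given $k$, $r$, and $\sigma+R$, Algorithm~2 below runs in time $2^{Cr\log^2(2r)}n^{O(1)}$ and satisfies
\begin{equation}\label{eq:gauss}
\E\|\hat f-f\|^2\le C\Lambda^C(\sigma+R)^2\,\frac{k^2p\log^8n}{n},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The slopes may be arbitrarily close or linearly dependent, and the cells may be arbitrarily small.

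For the second result, call $P$ \emph{$\kappa$-log-concave} if $\kappa^{-1}P_0\le P\le\kappa P_0$ for some probability measure $P_0$ with a log-concave density. We no longer assume a model for $f(\bm x)=\E[y\mid\bm x]$. Given a bound $B$ on $|y|$, call an affine function $\ell$ \emph{admissible} if $P\{\ell>B\}\le n^{-2}$, and define
\begin{equation}\label{eq:approx}
\mc A_k(f)=\inf_{\ell_1,\dots,\ell_k\ \mathrm{admissible}}\Big\{\big\|(f-\max_j\ell_j)_+\big\|^2+\sum_{j=1}^k\|(\ell_j-f)_+\|^2\Big\}.
\end{equation}
This quantity is zero when $f$ is max-affine with $k$ pieces.

\begin{theorem}\label{thm:lc}
Let $P$ be an unknown $\kappa$-log-concave distribution on $\R^p$, and let $|y|\le B$. Given $k$, $B$, and $\kappa$, Algorithm~1 below runs in time $(2p)^{Cp}n^{O(1)}$. It returns a max-affine function with at most $Ck\log^2n$ pieces, truncated to $[-B,B]$, that satisfies
\begin{equation}\label{eq:lc}
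\E\|\hat f-f\|^2\le C\Big(\mc A_k(f)+B^2\,\frac{kp\log^5n}{n}\Big).
\end{equation}
The constant $C$ depends only on $\kappa$.
\end{theorem}

Unbounded models are handled by truncating the responses. Suppose that $f$ is max-affine, and that its $k$ pieces and the noise have sub-Gaussian norms at most $R$ and $\sigma$. Truncation at $B=C(\sigma+R)\sqrt{\log n}$ moves the regression function by at most $B/n^3$ in $L_2(P)$ when $k\le n$. Hence \eqref{eq:lc} gives the error $C(\sigma+R)^2kp\log^6n/n$.

\subsection{Comparison with an oracle estimator}

An oracle that knows the cells can run affine least squares in each of them. With Gaussian noise of variance $\sigma^2$ and more than $p$ observations per cell, its expected in-sample error is $\sigma^2k(p+1)/n$. At a bounded signal-to-noise ratio, Theorem~\ref{thm:lc} matches this up to a fixed power of $\log n$, for all $k$ and $p$. The factor $p/n$ in Theorem~\ref{thm:gauss} is already necessary for $k=1$.

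Theorem~\ref{thm:lc} also covers bounded deterministic perturbations. If $f$ is uniformly within $\eta$ of a function with $k$ pieces, then lowering these pieces by $\eta$ gives $\mc A_k(f)\le4\eta^2$. The resulting term has no factor of $k$. Table~\ref{tab} compares our guarantees with earlier ones.

\begin{table}[h]
\centering
\caption{Guarantees under random noise, without logarithmic factors. The first three rows bound the parameter error.}\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
Method&Covariates&Requirement&Squared error&Time\\\hline\hline
AR \cite{KBL}&Gaussian&initial estimate, $\pi_{\min}$&does not vanish&$n^{O(1)}$\\
AM \cite{Ghosh}&Gaussian&separation, $\pi_{\min}$&$kp/(\pi_{\min}^3n)$&exponential in $k$\\
\cite{Zhou}&Gaussian&margin $\Delta_0$&$\epsilon^2$ at $n=(pk/\epsilon)^{\mathrm{poly}(1/\Delta_0)}$&$(pk/\epsilon)^{\mathrm{poly}(1/\Delta_0)}$\\
\cite{KP}&known, on a polytope&fixed $p$&$O_{p,k,P}(1/n)$&$n^{O(p)}$\\
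Theorem~\ref{thm:gauss}&Gaussian&rank $r$, no intercepts&$2^{O(r)}k^2p/n$&$2^{\tilde O(r)}n^{O(1)}$\\
Theorem~\ref{thm:lc}&log-concave&none&$kp/n$&$p^{O(p)}n^{O(1)}$\\\hline
\end{tabular}
\end{table}

\subsection{Tightness of the computational cost}

A \emph{statistical query} algorithm accesses the data through the oracle $\mathrm{VSTAT}(n)$ \cite{FGRVX}. Given a $[0,1]$-valued function of $(\bm x,y)$ with mean $\mu$, this oracle returns $\mu$ with error at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$.

\begin{theorem}\label{thm:sq}
Let $8\le r\le p/2$ and $0<\alpha\le1/2$. Let the covariates be standard Gaussian, with independent $\mathrm{Normal}(0,4)$ noise. Consider either of the following classes:
\begin{itemize}
\item[(a)] the max-affine functions $\max\{\sqrt r,\ip{\bm u}{\bm x}\}$ with $\|\bm u\|_2\le1$;
\item[(b)] the max-linear functions with at most $2r+1$ slopes, each of norm at most $\sqrt r$, that span at most $r+1$ dimensions.
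\end{itemize}
There is $n\le e^{Cr}$ with the following property. If an algorithm uses $\mathrm{VSTAT}(n)$ and attains $\|\hat f-f\|^2\le c\alpha^3e^{c\alpha^2r}/n$ with probability $2/3$ for every $f$ in the class, then it makes at least $c\alpha^{1-p/2}/n$ queries. The constants $c,C>0$ are absolute.
\end{theorem}

This has three consequences for statistical query algorithms.
\begin{enumerate}
\item Take $r=\lfloor p/2\rfloor$ and $\alpha=p^{-1/4}$. Theorem~\ref{thm:lc} gives error $\mathrm{poly}(p)/n$ on both classes, and this accuracy requires $p^{\Omega(p)}$ queries although $n=e^{O(p)}$. So the time $p^{O(p)}n^{O(1)}$ cannot be improved to $p^{o(p)}n^{O(1)}$.
\item Take class (b) with $r=\lfloor\sqrt p\rfloor$ and $\alpha=1/2$. Within the time allowed in Theorem~\ref{thm:gauss}, the factor $2^{O(r)}$ in the error cannot be improved to $2^{o(r)}$.
\item Take class (a) with $r$ a large multiple of $\log p$ and $\alpha=1/2$. Then $n=\mathrm{poly}(p)$, and even the error $p^2/n$ requires $2^{\Omega(p)}$ queries. So the uniform rate of Theorem~\ref{thm:gauss} does not extend to max-affine functions with two pieces.
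\end{enumerate}

Some assumption on $P$ is needed even in fixed dimension. The \emph{hypergraphic planted clique conjecture} of order $s$ \cite{LZ} concerns the random $s$-uniform hypergraph on $M$ vertices with edge probability $1/2$. It states that, for every $\epsilon>0$, no polynomial-time test detects with constant advantage a clique planted on $M^{1/2-\epsilon}$ random vertices.

\begin{theorem}\label{thm:hpc}
Assume this conjecture for some $s\ge3$. Let $p=2s$ and $\epsilon>0$. No polynomial-time estimator has expected squared error $O(k^{p/4-\epsilon}/n)$ for all distributions $P$ on $\R^p$, all max-affine $f$ with $k$ pieces, and all responses in $[0,1]$.
\end{theorem}

Theorems~\ref{thm:sq} and \ref{thm:hpc} are proved in Appendices~\ref{app:sq} and \ref{app:hpc}.

\section{Algorithms}

We rescale so that $B=1$ and write $\bar t=\max\{-1,\min\{t,1\}\}$. The current fit always has the form $g=\max\{-1,\ell_1,\dots,\ell_m\}$ with affine $\ell_a$. Each step uses a fresh batch of $N\le n$ observations. We write $Q\phi$ for the average of $\phi$ over the current batch and $P\phi$ for its population mean, and we put
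\[
\delta=\frac{p\log n}{N}.
\]
From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$.

\subsection{Dictionary and insertion}

Compute an origin-centered ellipsoid $\mc K$ that contains every $\tilde{\bm x}_i$ in the batch and has at most twice the smallest possible volume \cite{Kha}. For each $s=0,\dots,\lceil\log_2n\rceil+1$, draw $\lceil n(Cp\log n)^{Cp}\rceil$ anchors uniformly from $2^{2-s}\mc K$. The \emph{dictionary} $\mc D$ consists of the constant $-1$ and, for each anchor that makes \eqref{eq:AR} bounded, the affine function given by one maximizer. For $p\le n$ we have $\log|\mc D|\le Cp\log n$.

An \emph{insertion pass with $k$ slots} builds $\mc D$ and then reads a second batch $(\bm x_t,y_t)_{t\in[N]}$ in order. Each slot $i\in[k]$ keeps a probability distribution on $\mc D$, initially uniform. At time $t$, each slot independently draws $\ell_{t,i}$ from its distribution. Put $g_{t,0}=g$ and $g_{t,i}=\max\{g_{t,i-1},\ell_{t,i}\}$. Slot $i$ then multiplies the weight of each $\ell\in\mc D$ by $\exp(\Gamma_{t,i}(\ell)/100)$ and renormalizes, where
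\[
\Gamma_{t,i}(\ell)=2\big(y_t-\bar g_{t,i-1}(\bm x_t)\big)D-\tfrac32D^2,\qquad D=\big(\bar\ell(\bm x_t)-\bar g_{t,i-1}(\bm x_t)\big)_+ .
\]
The pass returns $g^+=g_{\tau,k}$ for a uniformly random $\tau\in[N]$.

\subsection{Lowering the intercepts}

Let $\Omega=\{g\le1\}$, $\ell_0\equiv-1$, $s_0=0$, and $y'=(y+g(\bm x))/2$. For $\bm s\in[0,\infty)^m$ define
\[
G_{\bm s}=\frac1n\log\sum_{a=0}^me^{n(\ell_a-s_a)},\qquad\omega_a=e^{n(\ell_a-s_a-G_{\bm s})}.
\]
The \emph{lowering step} starts from $\bm s=\bm0$. While some $a\ge1$ has $Q[\one_\Omega\,\omega_a(G_{\bm s}-y')]>1/n$, it increases $s_a$ by $n^{-2}$. It returns $g^-=\max_{0\le a\le m}(\ell_a-s_a)$.

\medskip\noindent\textbf{Algorithm 1.} Start from $g\equiv-1$ and run $I'=\lceil C\log n\rceil$ epochs. Each epoch consists of $I=\lceil\log_2n\rceil$ insertion passes with $k$ slots, followed by one lowering step. The batch size is $N=\lfloor n/((2I+1)I')\rfloor$. Return $\hat f=\bar g$.

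\subsection{Subspace search}

\noindent\textbf{Algorithm 2.} Rescale so that $C(\sigma+R)\sqrt{\log n}=1$, and replace $y$ by $\bar y$. Put $d=\lceil4r\log(r\log(1+n))\rceil$ and $T=\lceil2\log_2n\rceil$. Split the data into $d(2T+1)+1$ blocks of equal size $N_\star$, and put $\delta_\star=Cp\log^5n/N_\star$. Start from an arbitrary line $V\subseteq\R^p$ through the origin. Let $\bm\Pi$ be the orthogonal projection onto $V^\perp$, and write $\bm w=\bm\Pi\bm x$ and $\bm z=\bm x-\bm w$. Run the following round $d$ times.
\begin{enumerate}
\item Repeat $T$ times. Apply Algorithm~1 to the pairs $(\bm z,\bar y)$ of one block, and let $g_0$ be its fit before truncation. Split another block into $2k$ batches and run $k$ insertion passes with one slot each. These give fits $g_1,\dots,g_k$, with a dictionary $\mc D_t$ built for $g_t$. Record the functions $D=(\bar\ell-\bar g_t)_+$ for all $0\le t<k$ and $\ell\in\mc D_t$.
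\item On one more block, compute for each recorded $D$
\[
\widehat{\bm M}_D=Q\big[D(\bm z)\,\bar y\,[\,\bm w\ \ \ \bm w\bm w^{\mathsf T}-\bm\Pi\,]\big]\in\R^{p\times(p+1)},\qquad\nu_D=(QD^2+\delta_\star)^{1/2}.
\]
Choose $D$ to maximize $\|\widehat{\bm M}_D\|_{\mathrm{op}}/\nu_D$, and add a top left singular vector of $\widehat{\bm M}_D$ to $V$.
\end{enumerate}
Finally, return the output of Algorithm~1 on the pairs $(\bm z,\bar y)$ of the last block.

\section{Proof of Theorem~\ref{thm:lc}}

We begin with Theorem~\ref{thm:lc} because Theorem~\ref{thm:gauss} uses it. The reason that no initialization is needed is the following dimension-free inequality. Lemmas~\ref{lem:concave}--\ref{lem:lower} are proved in Appendices~\ref{app:concave}--\ref{app:lower}.

\begin{lem}\label{lem:concave}
Let $\mu$ be a finite measure with $\kappa^{-1}\mu_0\le\mu\le\kappa\mu_0$, where $\mu_0$ has a log-concave density. Every concave function $v$ satisfies $\mu(1)\,\mu(v_+^2)\le C\mu(|v|)^2$.
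\end{lem}

The next proposition is the population form of our argument.

\begin{prop}\label{prop:landscape}
Let $P$ be $\kappa$-log-concave and $f=\max_{j\in[k]}\ell_j^\star$ with affine $\ell_j^\star$. Let $g$ be a max-affine function such that $g-f$ has nonpositive mean on each cell of $g$. Then some $j$ satisfies
$\|\max\{g,\ell_j^\star\}-f\|^2\le(1-c/k)\|g-f\|^2$.
\end{prop}
\begin{IEEEproof}
Let $\mu$ be the restriction of $P$ to a cell of $g$. There $v=g-f$ is concave and $\mu(|v|)\le2\mu(v_-)$. Lemma~\ref{lem:concave} and the Cauchy--Schwarz inequality give $\mu(v_+^2)\le C\mu(v_-^2)$. Summing over the cells, we get $\|g-f\|^2\le C\|(f-g)_+\|^2\le C\sum_j\|(\ell_j^\star-g)_+\|^2$. Since $\ell_j^\star\le f$, inserting $\ell_j^\star$ reduces the error by at least $\|(\ell_j^\star-g)_+\|^2$.
\end{IEEEproof}

We turn to finite samples. We may assume $n\ge Ckp\log^5n$, since otherwise the algorithm can return zero. Fix admissible $\ell_1^\star,\dots,\ell_k^\star$, let $\mc A$ be the corresponding value in \eqref{eq:approx}, and put
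\[
L(g)=\|\bar g-f\|^2,\qquad U(g)=\sum_{j=1}^k\|(\bar\ell_j^\star-\bar g)_+\|^2 .
\]
We compare two pieces through the Bregman divergence of $(\cdot-u)_+^2$. With $\Delta=(a-u)_+$ and $D=(b-u)_+$, it is
\begin{equation}\label{eq:rho}
\rho(a,b;u)=\Delta^2-D^2-2D(a-b)=\Delta^2+D^2-2D(a-u)=2\int_{\min\{a,b\}}^{\max\{a,b\}}|a-s|\,\one\{s>u\}\,ds .
\end{equation}
Thus $\rho\ge(\Delta-D)^2$, and $\rho$ is nonincreasing in $u$.

For an affine $\ell$, put $D=(\bar\ell-\bar g)_+$ and define the \emph{gain} $\gamma(\ell,g)=P[2(f-\bar g)D-\frac32D^2]$. Let $\ell^\star$ be any affine function, and write $\Delta=(\bar\ell^\star-\bar g)_+$ and $\rho=\rho(\bar\ell^\star,\bar\ell;\bar g)$. Then \eqref{eq:rho} gives
\begin{align}
\gamma(\ell,g)&=\|\Delta\|^2-P\rho-\tfrac12\|D\|^2-2P[D(\bar\ell^\star-f)]\label{eq:gain}\\
&\ge\tfrac14\|\Delta\|^2-4P\rho-10\|(\ell^\star-f)_+\|^2.\label{eq:gain2}
\end{align}
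The second line uses $2D(\bar\ell^\star-f)\le D^2/10+10(\ell^\star-f)_+^2$ and $D^2\le\frac54\Delta^2+5\rho$.

In the next three lemmas, the input $g$ of the step is fixed.

\begin{lem}\label{lem:dict}
Fix an admissible $\ell^\star$. With probability at least $1-C/n$, every $\ell\in\mc D$ satisfies $P\{\ell>1\}\le C\delta$, and some $\ell\in\mc D$ satisfies
\[
P\rho(\bar\ell^\star,\bar\ell;\bar g)\le\tfrac1{32}\|(\bar\ell^\star-\bar g)_+\|^2+C\delta .
\]
\end{lem}

\begin{lem}\label{lem:insert}
Conditionally on $\mc D$, an insertion pass with $k$ slots satisfies, for any $\ell_1',\dots,\ell_k'\in\mc D$,
\[
L(g)-\E L(g^+)\ge\sum_{i=1}^k\E\gamma(\ell_i',g_{\tau,i-1})-Ck\delta .
\]
\end{lem}

\begin{lem}\label{lem:lower}
If $1\le m<n$, the lowering step ends after at most $9n^3$ updates, and
\[
\E L(g^-)\le(1-c)\big(L(g)+\tfrac14U(g)\big)+C\big(\mc A+P\{g>1\}+m\delta\big).
\]
\end{lem}

Consider one insertion pass. Taking every $\ell_i'\equiv-1$ in Lemma~\ref{lem:insert} gives $\E L(g^+)\le L(g)+Ck\delta$. Next let $\ell_i'$ minimize $P\rho(\bar\ell_i^\star,\bar\ell;\bar g)$ over $\ell\in\mc D$. Since $\rho\le4$, Lemma~\ref{lem:dict} bounds the expected minimum by $\frac1{32}\|(\bar\ell_i^\star-\bar g)_+\|^2+C\delta$. We have $g\le g_{\tau,i-1}\le g^+$, and both $\Delta$ and $\rho$ are nonincreasing in the fit. Hence \eqref{eq:gain2} and Lemma~\ref{lem:insert} yield
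\[
L(g)-\E L(g^+)\ge\tfrac14\E U(g^+)-\tfrac18U(g)-10\mc A-Ck\delta .
\]

Let $L_t$ and $U_t$ be the expected values of $L$ and $U$ after $t$ passes of an epoch. Put $e_t=L_{t-1}-L_t+Ck\delta$. We have shown that $e_t\ge0$ and $U_t\le\frac12U_{t-1}+4e_t+40\mc A$. Since $U_0\le4k$, it follows that $U_I\le4k/n+4\sum_te_t+80\mc A$, and therefore
\begin{equation}\label{eq:block}
L_I+\tfrac14U_I\le L_0+20\mc A+CkI\delta .
\end{equation}

At most $kII'<n$ pieces are ever inserted, and no piece is ever raised. Lemma~\ref{lem:dict} therefore gives $\E P\{g>1\}\le CkII'\delta$ at all times. By \eqref{eq:block} and Lemma~\ref{lem:lower}, the expected error at the end of the epoch is at most
\[
(1-c)L_0+C(\mc A+kII'\delta).
\]
The initial error is at most $4$. After $I'$ epochs the expected error is thus at most $C(\mc A+kII'\delta)$. Since $II'\delta\le Cp\log^5n/n$, taking the infimum over the $\ell_j^\star$ proves \eqref{eq:lc}.

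Each pass solves one quadratic program per anchor and makes $kN|\mc D|$ weight updates. The total time is $(Cp\log n)^{Cp}n^{O(1)}$. The inequality $(\log n)^a\le a^an$ for $a\ge1$ gives the stated bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gauss}}

We first bound the error of the fit inside $V$. We then show that, while this error is large, some recorded function reveals a missing direction. Finally we bound the number of rounds.

Since $\|f\|^2\le rR^2$, the algorithm can return zero unless $n\ge Crk^2p\log^8n$, which we assume. The bound is also trivial if $\Lambda>n$, so we assume $\Lambda\le n$. Note that $\Lambda\ge r$.

\subsection{Error inside a subspace}

Put $\lambda_0^2=4\log(2\Lambda)$. For every unit vector $\bm u$ and every cell of positive probability,
\begin{equation}\label{eq:cone}
\E[\ip{\bm u}{\bm x}^2\mid\bm x\in\mc C_j]\le\lambda_0^2 .
\end{equation}
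Indeed, the event $\bm x\in\mc C_j$ depends only on the direction of the projection of $\bm x$ onto the span of the slopes. This direction is independent of the length of the projection and of the orthogonal component, so the left side is at most $r$. It is also at most $4\log(\sqrt2/\pi_{\min})$, by Jensen's inequality applied to $\exp(\ip{\bm u}{\bm x}^2/4)$. The bound by $r$ is the step that fails when there are intercepts.

Fix $V$. Let $J=J(\bm x)$ be the maximizing index in \eqref{eq:model}, and put
\[
\bm b_j=\bm\Pi\bm\beta_{\star,j},\qquad\mc E=\mc E(V)=\E\|\bm b_J\|_2^2,\qquad F(\bm z)=\E[f(\bm x)\mid\bm z].
\]
The Gaussian Poincar\'e inequality in $\bm w$ and \eqref{eq:cone} give
\begin{equation}\label{eq:poincare}
\|f-F\|^2\le\mc E,\qquad\|\ip{\bm b_J}{\bm x}\|^2\le\lambda_0^2\mc E .
\end{equation}
Let $\lambda=C_1\lambda_0$, where the absolute constant $C_1$ is chosen below. Define the projected and the raised pieces
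\[
\ell_j^0(\bm z)=\ip{\bm\beta_{\star,j}}{\bm z},\qquad\ell_j^+(\bm z)=\ell_j^0(\bm z)+\lambda\|\bm b_j\|_2 .
\]
We have $\lambda=O(\sqrt{\log n})$. For a large enough constant in the rescaling, all these pieces are therefore admissible, and truncation moves $y$ and each $\ell_j^+$ by at most $n^{-3}$ in $L_2$. We apply the previous section to $(\bm z,\bar y)$. Its regression function $\tilde F$ satisfies $\|\tilde F-F\|\le n^{-3}$, and $L$ and $\gamma$ now refer to $\tilde F$.

Since $\ip{\bm\beta_{\star,j}}{\bm x}\le f(\bm x)\le\max_i\ell_i^0(\bm z)+\ip{\bm b_J}{\bm x}$, we have
\[
0\le F-\max_j\ell_j^0\le\E[\ip{\bm b_J}{\bm x}\mid\bm z].
\]
Thus $\mc A_k(\tilde F)\le2\lambda_0^2\mc E+1/n$, and Theorem~\ref{thm:lc} yields
\begin{equation}\label{eq:inV}
\E L(g_0)\le C(\lambda_0^2\mc E+k\delta_\star).
\end{equation}

\subsection{Detection of a missing direction}

Let $\bm M_D=\E\big[D(\bm z)f(\bm x)[\,\bm w\ \ \ \bm w\bm w^{\mathsf T}-\bm\Pi\,]\big]$.

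\begin{prop}\label{prop:detect}
If $\mc E\ge k^2\delta_\star$, then each repetition in step 1 records, with probability at least $1/2$, a function $D$ such that
\[
\|\bm M_D\|_{\mathrm{op}}\ge c\,e^{-\lambda^2/2}\sqrt{\mc E/k}\,\big(\|D\|+\sqrt{\delta_\star}\big).
\]
\end{prop}
\begin{IEEEproof}
The one-slot passes have $\delta\le4k\delta_\star\le4\mc E/k$. Let $\gamma_t=\max_{\ell\in\mc D_t}\gamma(\ell,g_t)$, which is nonnegative. By Lemma~\ref{lem:insert} and \eqref{eq:inV}, the sum $\sum_{t<k}\E\gamma_t$ and each $\E L(g_t)$ are at most $C\lambda_0^2\mc E$. By averaging and Markov's inequality, there is a deterministic $t<k$ such that, with probability at least $3/4$,
\begin{equation}\label{eq:markov}
k\gamma_t+L(g_t)\le C_2\lambda_0^2\mc E .
\end{equation}
The constant $C_2$ does not depend on $C_1$. We work on this event.

We first find a raised piece that lies well above the fit. Put $\Delta_j=(\bar\ell_j^+-\bar g_t)_+$. The identity $\ell_J^+=f-\ip{\bm b_J}{\bm x}+\lambda\|\bm b_J\|_2$ gives
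\[
\lambda\|\bm b_J\|_2\le\Delta_J+|\ell_J^+-\bar\ell_J^+|+|\bar g_t-f|+|\ip{\bm b_J}{\bm x}| .
\]
By \eqref{eq:poincare} and \eqref{eq:markov}, the last three terms have $L_2$ norm at most $C\lambda_0\sqrt{\mc E}$. For large $C_1$ it follows that $\sum_j\|\Delta_j\|^2\ge\lambda^2\mc E/4$. Let $j$ maximize $\|\Delta_j\|$ and write $\Delta=\Delta_j$. Then
\begin{equation}\label{eq:big}
\|\Delta\|^2\ge\frac{\lambda^2\mc E}{4k}.
\end{equation}

The index $j$ depends only on $g_t$, so Lemma~\ref{lem:dict} applies to $\ell_j^+$ and $\mc D_t$. By \eqref{eq:big}, its additive term is at most $\|\Delta\|^2/32$ for large $C_1$. Except with probability $C/n$, some $\ell\in\mc D_t$ thus has $P\rho\le\|\Delta\|^2/16$. Its recorded function $D$ satisfies $\|D\|\le\frac54\|\Delta\|$. For large $C_1$, \eqref{eq:markov} and \eqref{eq:big} also give $\gamma(\ell,g_t)\le\|\Delta\|^2/32$. Hence \eqref{eq:gain} implies
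\[
2P[D(\bar\ell_j^+-\tilde F)]\ge\big(1-\tfrac1{16}-\tfrac{25}{32}-\tfrac1{32}\big)\|\Delta\|^2=\tfrac18\|\Delta\|^2 .
\]
Since $\|\Delta\|^2\ge\delta_\star\ge1/n$, we can remove the truncations and obtain
\begin{equation}\label{eq:above}
P[D(\ell_j^+-F)]\ge\|\Delta\|^2/20 .
\end{equation}
In particular $\bm b_j\ne\bm0$, because $\ell_j^0\le F$.

It remains to turn \eqref{eq:above} into a bound on moments. Put $\bm u=\bm b_j/\|\bm b_j\|_2$ and $S=\ip{\bm u}{\bm x}$, and define $\chi(s)=\E[D(\bm z)f(\bm x)\mid S=s]$. Since $D\ge0$ and $\bm u\perp V$, the function $\chi$ is convex and Lipschitz. Moreover $\chi(\lambda)\ge P[D\ell_j^+]$ and $\chi(0)\le\E\chi(S)=P[DF]$. With $\chi'$ the right derivative, \eqref{eq:above} gives $\lambda\chi'(\lambda)\ge\|\Delta\|^2/20$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The measure $d\chi'$ is nonnegative and $\Phi/\varphi$ is increasing. Therefore
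\[
\chi'(\lambda)-\E\chi'(S)\le\int_{(-\infty,\lambda]}\Phi\,d\chi'\le3e^{\lambda^2/2}\int\varphi\,d\chi' .
\]
Integration by parts gives $\E\chi'(S)=\E[S\chi(S)]=\bm u^{\mathsf T}\bm M_D[1;\bm0]$ and $\int\varphi\,d\chi'=\E[(S^2-1)\chi(S)]=\bm u^{\mathsf T}\bm M_D[0;\bm u]$. Consequently $\|\bm M_D\|_{\mathrm{op}}\ge\|\Delta\|^2/(80\lambda e^{\lambda^2/2})$. The claim follows from \eqref{eq:big} and $\|D\|+\sqrt{\delta_\star}\le3\|\Delta\|$.
\end{IEEEproof}

\subsection{Number of rounds}

A round records at most $e^{Cp\log n}$ functions, and they are independent of the block used in step 2. For fixed unit vectors $\bm u$ and $\bm v$, the quantity $\bm u^{\mathsf T}\widehat{\bm M}_D\bm v$ is an average of copies of $D(\bm z)\bar y\,q(\bm w)$. Here $q(\bm w)$ is independent of $\bm z$ and has bounded subexponential norm. The absolute moment of order $i\ge2$ of each summand is thus at most $\|D\|^2C^ii!$. We apply Bernstein's inequality to these averages and to $QD^2$, with a union bound over $D$ and over $1/4$-nets of the two spheres. Truncating $y$ adds a bias of order $n^{-3}$. With probability at least $1-n^{-2}$, all recorded $D$ then satisfy
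\begin{equation}\label{eq:conc}
\|\widehat{\bm M}_D-\bm M_D\|_{\mathrm{op}}\le\nu_D\sqrt{\delta_\star},\qquad\tfrac12\|D\|\le\nu_D\le2\big(\|D\|+\sqrt{\delta_\star}\big).
\end{equation}

Let $D$ be the function chosen in step 2, and let $\bm v=[v_0;\bm v_1]$ be a top right singular vector of $\widehat{\bm M}_D$. Put $\hat{\bm a}=\widehat{\bm M}_D\bm v/(2\nu_D)$ and $\bm a=\bm M_D\bm v/(2\nu_D)$. The new subspace $V'$ contains $\hat{\bm a}$, and $\|\hat{\bm a}-\bm a\|_2^2\le\delta_\star$. Let $K=Cke^{\lambda^2}$ with $C$ large, and suppose that $\mc E\ge K^2\delta_\star$. Proposition~\ref{prop:detect} over the $T$ repetitions, together with \eqref{eq:conc}, shows that with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:long}
\|\bm a\|_2^2\ge2\mc E/K .
\end{equation}

Write $\E[\bm\beta_{\star,J}\bm\beta_{\star,J}^{\mathsf T}]=\bm W\bm W^{\mathsf T}$ with $\bm W\in\R^{p\times r}$. Stein's identity gives $\bm M_D\bm v=\E[D(\bm z)(v_0+\ip{\bm v_1}{\bm w})\bm b_J]$. By the Cauchy--Schwarz inequality and \eqref{eq:conc}, $|\ip{\bm u}{\bm a}|\le\|\bm W^{\mathsf T}\bm\Pi\bm u\|_2$ for all $\bm u$. Hence $\bm a=\bm\Pi\bm W\bm c$ for some $\bm c$ with $\|\bm c\|_2\le1$.

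Define $\bm H_V=\bm I_r+\bm W^{\mathsf T}\bm\Pi\bm W/\delta_\star$ and $\Xi(V)=\log\det\bm H_V$. Since $\operatorname{tr}(\bm W^{\mathsf T}\bm\Pi\bm W)=\mc E$, we have
\begin{equation}\label{eq:potential}
\log(1+\mc E/\delta_\star)\le\Xi(V)\le r\log(1+\mc E/\delta_\star).
\end{equation}
Now $\bm H_{V'}\preceq\bm H_V$, while $\bm c^{\mathsf T}\bm H_{V'}\bm c\le2$ and $\bm c^{\mathsf T}\bm H_V\bm c\ge\|\bm a\|_2^2/\delta_\star$. So all eigenvalues of $\bm H_V^{-1}\bm H_{V'}$ are at most $1$, and by \eqref{eq:long} one of them is at most $K\delta_\star/\mc E\le(\delta_\star/\mc E)^{1/2}$. It follows that
\[
\Xi(V')\le\Xi(V)-\tfrac12\log(\mc E/\delta_\star)\le\Big(1-\frac1{4r}\Big)\Xi(V).
\]
Initially $\Xi\le r\log(1+n)$. After $d$ such contractions we would have $\Xi\le1$, and then $\mc E\le2\delta_\star$ by \eqref{eq:potential}. Since $\mc E$ never increases and is at most $1$, the final subspace satisfies $\E\,\mc E\le K^2\delta_\star+2d/n^2$.

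By \eqref{eq:poincare} and \eqref{eq:inV}, the output satisfies $\E\|\hat f-f\|^2\le C\lambda_0^2K^2\delta_\star$. We have $K\le Ck\Lambda^C$ and $\delta_\star\le Crp\log^7n/n$. Undoing the rescaling gives \eqref{eq:gauss}.

All dictionaries are built in dimension at most $d+1$, so the time is $(2d)^{Cd}n^{O(1)}$. Finally, $Cd\log(2d)\le C'r\log^2(2r)+\log n$, which gives the stated running time. \hfill$\blacksquare$

\section{Discussion}

The results concern prediction error, and the fitted function has $O(k\log^2n)$ pieces rather than $k$. Without separation the slopes cannot be recovered at a uniform rate, but it remains open whether the same error can be attained efficiently with exactly $k$ pieces. Our bounds scale with the range of the responses, so they do not give exact recovery in the noiseless case. They also do not cover an adversary who sees the sample, which the local result of \cite{KBL} does. We do not claim that the factor $k^2$ in Theorem~\ref{thm:gauss} is optimal.

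The algorithms are designed for the proofs, and we report no experiments. They differ from the iteration proposed in \cite{KBL}, which we have not analyzed. Proposition~\ref{prop:landscape} does apply to every population fixed point of alternating minimization with intercepts. It suggests adding insertion steps to that method in practice.

\appendices

\section{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

Up to a factor $\kappa^4$, we may take $\mu=\mu_0$, and by scaling we may take it to be a probability measure. Let $M=\mu(|v|)$, and assume $0<M<\infty$. The set $\{(\bm x,t):v(\bm x)\ge t\}$ is convex, so $H(t)=\mu\{v\ge t\}$ is log-concave by Pr\'ekopa's theorem. Markov's inequality gives $H(-4M)\ge3/4$ and $H(4M)\le1/4$. Hence $H(t)\le3^{-(t-4M)/(8M)}$ for $t\ge4M$, and $\mu(v_+^2)=\int_0^\infty2tH(t)\,dt\le CM^2$.

\section{Proof of Lemma~\ref{lem:dict}}

We use three facts about an isotropic log-concave vector in $\R^p$ \cite[Section~5]{LV}. Its density is at most $(Cp)^{p/2}$. Its one-dimensional marginals have density at most $1$. Its norm exceeds $t\sqrt p$ with probability at most $e^{1-t}$. We also use the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL}: if a class of sets has at most $S$ traces on any $2N$ points, then with probability at least $1-4Se^{-t}$, each of its sets $A$ satisfies $P(A)\le2Q(A)+4t/N$. Each event below fails with probability at most $C/n$.

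\emph{Reduction to the batch.} The last inequality, applied to halfspaces, proves the first assertion. For the second, write $\rho_\ell=\rho(\bar\ell^\star,\bar\ell;\bar g)$. By \eqref{eq:rho}, the sublevel sets of $b\mapsto\rho(a,b;u)$ are intervals. For fixed $t$, the set $\{\rho_\ell>t\}$ therefore has the form $\{\ell>\phi_1\}\cup\{\ell<\phi_2\}$, where $\phi_1$ and $\phi_2$ do not depend on $\ell$. These sets have at most $(2N+1)^{2(p+1)}$ traces. Summing over $t\in\{0,1/n,\dots,4\}$, we get
\begin{equation}\label{eq:transfer}
P\rho_\ell\le2Q\rho_\ell+C\delta\qquad\text{for every affine }\ell .
\end{equation}

Let $\Delta=(\bar\ell^\star-\bar g)_+$. If $\|\Delta\|^2\le C_0\delta$ for a large constant $C_0$, the choice $\ell\equiv-1$ suffices. Otherwise, Bernstein's inequality gives $\frac12\|\Delta\|^2\le Q\Delta^2\le2\|\Delta\|^2$. By admissibility, $\ell^\star\le1$ on the batch. So $\ell^\star$ is feasible for \eqref{eq:AR}, and $\Delta=(\ell^\star-g)_+$ on the batch. The set $A=\{\ell^\star>g\}$ is convex. As $\Delta\le2\cdot\one_A$, we have $P(A)\ge1/n$, and $A$ contains $N_A\ge C_0p\log n/8$ points of the batch.

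\emph{Good anchors.} Let $\bm\theta=Q[\phi\tilde{\bm x}]$, where $\phi\ge0$ is any function on the batch that vanishes outside $A$. The objective in \eqref{eq:AR} is then $Q[2\phi\ell-(\ell-g)_+^2]\le Q[2\phi g+\phi^2]$. A bounded quadratic program attains its optimum. Let $\ell$ be any maximizer and $D=(\ell-g)_+$. First-order optimality in the direction of $\ell^\star$ gives
\[
Q[D(\ell^\star-\ell)]\ge Q[\phi(\ell^\star-\ell)]\ge Q[\phi(\Delta-D)].
\]
On the batch we have $\ell,\ell^\star\le1$ and $g\ge-1$, so by the integral in \eqref{eq:rho}, truncation does not increase $\rho$. Hence
\begin{equation}\label{eq:anchor}
Q\rho_\ell\le Q[\Delta^2-D^2-2\phi(\Delta-D)]=Q(\phi-\Delta)^2-Q(\phi-D)^2 .
\end{equation}
Put
\[
t_0=\big(Q\Delta^2\cdot Q(A)\big)^{1/2}\in[1/n,2],\qquad Z=\frac1{N_A}\sum_{i:\bm x_i\in A}[0,1]\,\tilde{\bm x}_i,\qquad\Theta=Q[\Delta\tilde{\bm x}]+\frac{t_0}{12}Z,
\]
where the sum defining $Z$ is a Minkowski sum of segments. Each $\bm\theta\in\Theta$ comes from a $\phi$ with $0\le\phi-\Delta\le t_0\one_A/(12Q(A))$. For such an anchor, \eqref{eq:anchor} gives $Q\rho_\ell\le Q\Delta^2/144$, and \eqref{eq:transfer} gives $P\rho_\ell\le\|\Delta\|^2/36+C\delta$. It remains to show that some random anchor lands in $\Theta$.

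\emph{Volume of the good anchors.} An affine change of $\bm x$ preserves ratios of volumes of anchors, so we may assume that $P_0$ is isotropic. Then $\|\tilde{\bm x}_i\|_2\le C\sqrt p\log n$ for all $i$, and $\vol(\mc K)\le(C\sqrt p\log n)^{p+1}$.

The measure $P_0(\cdot\mid A)$ is log-concave, and its density is at most $\kappa n(Cp)^{p/2}$. Let $\bm\Sigma$ be its covariance. Its entropy is at most that of a Gaussian with covariance $\bm\Sigma$, so $\sqrt{\det\bm\Sigma}\ge(Cp)^{-p/2}/n$. Take $p+1$ independent points from $P(\cdot\mid A)\le\kappa^2P_0(\cdot\mid A)$, and whiten them by $\bm\Sigma$. Each point after the first lies within $1/(4\kappa^2p)$ of the affine hull of its predecessors with probability at most $1/(2p)$. With probability at least $1/2$, the original vectors $\tilde{\bm x}_i$ thus span a parallelepiped of volume at least $v_0=(4\kappa^2p)^{-p}\sqrt{\det\bm\Sigma}$.

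Conditionally on $N_A$, split the points in $A$ into groups of size $p+1$. By Hoeffding's inequality, at least $N_A/(8(p+1))$ groups have this property. The Brunn--Minkowski inequality then gives
\[
\vol(Z)\ge(8(p+1))^{-(p+1)}v_0\ge(Cp)^{-Cp}/n .
\]
Since $Q\Delta\le t_0$, we have $\Theta\subseteq2t_0\mc K$. One of the scales $2^{2-s}$ lies in $[2t_0,4t_0)$. At this scale each anchor lands in $\Theta$ with probability at least
\[
48^{-(p+1)}\vol(Z)/\vol(\mc K)\ge(Cp\log n)^{-Cp}/n .
\]
With a large enough constant in the number of anchors, all of them miss $\Theta$ with probability at most $1/n$.

\section{Proof of Lemma~\ref{lem:insert}}

Fix a slot $i$, and let $q_t$ be its distribution at time $t$. We have $|\Gamma_{t,i}|\le7D\le14$. We compare the total unnormalized weight with the weight of $\ell_i'$, using $e^v\le1+v+v^2$ for $|v|\le1$. This gives
\[
\sum_{t=1}^N\Gamma_{t,i}(\ell_i')\le\sum_{t=1}^N\sum_{\ell\in\mc D}q_t(\ell)\Big(\Gamma_{t,i}(\ell)+\frac{\Gamma_{t,i}(\ell)^2}{100}\Big)+100\log|\mc D| .
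\]
Write $u=\bar g_{t,i-1}(\bm x_t)$. Since $\Gamma_{t,i}^2/100\le D^2/2$, the term in parentheses is at most $(y_t-u)^2-(y_t-u-D)^2$. Given the past, the observation $(\bm x_t,y_t)$, the function $g_{t,i-1}$, and the draw $\ell_{t,i}\sim q_t$ are independent. The $t$th term on the right therefore has expectation at most $\E[L(g_{t,i-1})-L(g_{t,i})]$. The $t$th term on the left has expectation $\E\gamma(\ell_i',g_{t,i-1})$. Dividing by $N$ and summing over $i$ proves the lemma.

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

We may assume $P(\Omega)>0$. Write $G=G_{\bm s}$ and $\|\phi\|_\Omega=\|\one_\Omega\phi\|$. We have $0\le G-\max_a(\ell_a-s_a)\le\log n/n$, so $G\in[-1,2]$ on $\Omega$.

\emph{Termination.} Let $\Psi(\bm s)=Q[\one_\Omega(G-y')^2]\in[0,9]$. Then $\partial_a\Psi=-2Q[\one_\Omega\omega_a(G-y')]$ and $\partial_a^2\Psi\le2+3n/2\le2n$. Each update thus reduces $\Psi$ by at least $n^{-3}$, and there are at most $9n^3$ updates. The final $\bm s$ lies in a fixed set of size $(9n^3+1)^m$. We apply Bernstein's inequality twice below, with a union bound over this set. The total failure probability is at most $1/n$, which adds at most $4/n$ to $\E L(g^-)$.

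\emph{Descent.} Put $X=\|G-f\|_\Omega^2$ and $Y=\|G-g\|_\Omega^2$. Consider the variable
\[
\one_\Omega\big[(G-y')^2-(g-y')^2\big]=\one_\Omega(G-g)(G-y).
\]
For fixed $\bm s$, it is bounded by $9$, has mean $\frac12(X+Y-\|g-f\|_\Omega^2)$, and has second moment at most $9Y$. At the final $\bm s$, its empirical mean is at most $C\log n/n$, because $\Psi(\bm s)\le\Psi(\bm0)$. Bernstein's inequality bounds the deviation by $Y/4+Cm\delta$. Therefore
\begin{equation}\label{eq:descent}
X+Y/2\le L(g)+Cm\delta .
\end{equation}

\emph{Stationarity.} Let $\mu_a=\one_\Omega\omega_aP$. These measures sum to $\one_\Omega P$. For $a\ge1$ put
\[
c_a=\frac{\big(\mu_a(G-(f+g)/2)\big)_+}{\mu_a(1)}\in[0,3],\qquad W=\sum_{a\ge1}c_a^2\mu_a(1).
\]
For fixed $\bm s$, the variable $\one_\Omega(G-y')\sum_{a\ge1}c_a\omega_a$ is bounded by $9$, has mean $W$, and has second moment at most $9W$. At the final $\bm s$, its empirical mean is at most $3m/n$ by the stopping rule. Bernstein's inequality gives $W\le Cm\delta$.

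\emph{Control of the overshoot.} Let $h=\max\{-1,\ell_1^\star,\dots,\ell_k^\star\}$. Then $\|h-f\|^2\le\mc A$. On $\Omega$ we have $(h-g)_+\le(\bar h-\bar g)_++|h-f|$, so $\|(h-g)_+\|_\Omega^2\le2U(g)+2\mc A$. Define the concave functions
\[
v_a=\ell_a-s_a-h=G-h-\epsilon_a,\qquad\epsilon_a=n^{-1}\log(1/\omega_a)\ge0 .
\]
Since $\omega\log^2(1/\omega)\le1$ on $(0,1]$, we have $\sum_a\mu_a(\epsilon_a^2)\le1/n$. From $(v_a)_-\le(h-g)_++|G-g|+\epsilon_a$ we obtain
\begin{equation}\label{eq:under}
\sum_{a\ge0}\mu_a\big((v_a)_-^2\big)\le C\big(Y+U(g)+\mc A+1/n\big).
\end{equation}
We have $v_0\le0$. For $a\ge1$, the identity $G-f=2(G-(f+g)/2)+(g-G)$ gives
\[
\mu_a(|v_a|)=\mu_a(v_a)+2\mu_a((v_a)_-)\le2c_a\mu_a(1)+\mu_a\big(|G-g|+|f-h|+2(v_a)_-\big).
\]
The set $\Omega$ is convex, and $\omega_a$ is log-concave because $G$ is convex. Lemma~\ref{lem:concave} therefore applies to $\mu_a$ and $v_a$. With the Cauchy--Schwarz inequality and \eqref{eq:under}, it yields
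\[
\sum_{a\ge0}\mu_a\big((v_a)_+^2\big)\le C\big(W+Y+U(g)+\mc A+1/n\big).
\]
Since $G-f=v_a+\epsilon_a+(h-f)$ for every $a$, we conclude that
\[
X\le C_3\big(Y/2+U(g)/4+\mc A+m\delta\big).
\]
Substituting the bound on $Y/2$ from \eqref{eq:descent} and solving for $X$ gives
\[
X\le\frac{C_3}{1+C_3}\big(L(g)+U(g)/4\big)+C(\mc A+m\delta).
\]
The lemma follows because $L(g^-)\le X+C\log n/n+4P\{g>1\}$.

\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

The construction hides the signal in a rare halfspace, as in \cite{DDKWZ}. We use the following form of the bound in \cite{FGRVX}. Suppose that $M$ distributions have likelihood ratios $\mc L_i$ with respect to a null distribution, and that $|\E_0[\mc L_i\mc L_j]-1|$ is at most $1$ for $i=j$ and at most $1/(6n)$ for $i\ne j$. Then distinguishing them from the null with probability $2/3$ takes at least $cM/n$ queries to $\mathrm{VSTAT}(n)$.

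Write $\bm x=[\bm z;\bm w]$ with $\bm z\in\R^r$. Let $h\equiv\sqrt r$ in case (a), and $h=\sqrt r\|\bm z\|_\infty$ in case (b). The null regression function is $h$. The alternatives are $h+\Delta_{\bm u}$, where $\Delta_{\bm u}=(\ip{\bm u}{\bm w}-h)_+$ and $\bm u$ ranges over a maximal $\alpha$-separated set of unit vectors in $\R^{p-r}$. All these functions belong to the class. A spherical cap of Euclidean radius $\alpha$ has normalized measure at most $\alpha^{p-r-1}$, so there are at least $\alpha^{1-p/2}$ alternatives.

Put $q(a)=\E e^{-ah^2/2}$. For two alternatives we have $\E_0[\mc L_{\bm u}\mc L_{\bm v}]=\E e^{\Delta_{\bm u}\Delta_{\bm v}/4}$. Write $\ip{\bm u+\bm v}{\bm w}/2=sZ$, with $Z$ standard normal and $0\le s\le1$. If $s=0$, the product $\Delta_{\bm u}\Delta_{\bm v}$ vanishes. Otherwise it is at most $(Z-h/s)_+^2$, and therefore
\[
0\le\E_0[\mc L_{\bm u}\mc L_{\bm v}]-1\le\E\int_0^\infty e^{t^2/4}\varphi(h/s+t)\,dt\le q(s^{-2}).
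\]
For $\bm u\ne\bm v$ we have $s^{-2}\ge a':=1+\alpha^2/4$. Take $n=\lfloor1/(6q(a'))\rfloor$. Since $e^{-Cr}\le q(a')\le2^{-r/2}$, we have $1\le n\le e^{Cr}$, and testing requires $c\alpha^{1-p/2}/n$ queries.

Next let $a=1+\alpha^2/16$. The inequality $(h+\alpha/4)^2\le ah^2+2$ gives
\[
\|\Delta_{\bm u}\|^2\ge\E\int_0^{\alpha/4}t^2\varphi(h+t)\,dt\ge c\alpha^3q(a).
\]
We claim that $q(a)\ge e^{c\alpha^2r}q(a')$. This is immediate in case (a). In case (b), put $b=(1+a')/(1+a)\ge1+\alpha^2/11$. Since $h\ge\|\bm z\|_2$, we have $\|\bm z\|_2^2+a'h^2\ge b(\|\bm z\|_2^2+ah^2)$. Rescaling $\bm z$ by $\sqrt b$ then gives $q(a')\le b^{-r/2}q(a)$.

Hence $\|\Delta_{\bm u}\|^2\ge c\alpha^3e^{c\alpha^2r}/n$, and this norm does not depend on $\bm u$. An estimate with error below $\|\Delta_{\bm u}\|/2$ solves the testing problem without further queries, by comparing $\|\hat f-h\|$ with $\|\Delta_{\bm u}\|/2$.

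\section{Proof of Theorem~\ref{thm:hpc}}\label{app:hpc}

Split the $M$ vertices into $s$ equal groups, and label the vertices in each group by distinct integers. Map a tuple $(a_1,\dots,a_s)$, with one vertex from each group, to the point $(a_1,a_1^2,\dots,a_s,a_s^2)$. Let $P$ be uniform on these $n=(M/s)^s$ points, and draw $n$ covariates from $P$. With probability $1-o(1)$, no tuple is drawn more than $t=\lceil\log n\rceil$ times.

We prepare $t$ responses for each tuple by cloning, as in \cite{BBH}. Put $\mu=1-2^{-1/t}$. If the tuple is an edge, all $t$ responses are zero. Otherwise they are independent $\mathrm{Bernoulli}(\mu)$ variables conditioned on not all being zero. For a tuple that is not contained in the clique, the responses are then exactly independent $\mathrm{Bernoulli}(\mu)$ variables.

Without a clique, $f\equiv\mu$. With a clique, $f$ is $0$ on the tuples inside the clique and $\mu$ on the others. On the support of $P$, this $f$ is the maximum of $0$ and the functions $\mu(1-(a_i-a)^2)$, where $i\in[s]$ and $a$ ranges over the vertices of group $i$ outside the clique. These functions are affine in $(a_i,a_i^2)$, so $k=M+1$ pieces suffice.

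Let the clique have size $M^{1/2-\epsilon'}$ with $0<\epsilon'<\min\{\epsilon/s,1/2\}$. With probability $1-o(1)$, each group contains at least a fraction $1/(2s)$ of it. Then
\[
\|f-\mu\|^2\ge c_s\,\frac{k^{s/2-s\epsilon'}}{n\log^2n},
\]
which is of larger order than $k^{p/4-\epsilon}/n$. The quantity $\|\hat f-\mu\|^2$ can be computed from $n$ evaluations of $\hat f$. By Markov's inequality, an estimator with the stated error would therefore detect the clique with probability $1-o(1)$, contrary to the conjecture.

\end{document}
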